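\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\avg}{\mathrm{avg}}
\newcommand{\ret}{\mathrm{ret}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\score}{score}

\title{Minimax Rates for Learning Return-Based State-Action Abstractions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A $Z^\pi$-irrelevance abstraction merges state-action pairs only if their binned return distributions agree. Liu et al.\ (2021) proposed to learn one from $n$ pairs of rollouts and stated an error bound of order $\sqrt{(N^3\ln n+NL)/n}$. Here $N$ is the number of codes and $L=\ln(|\Phi|/\delta)$, for an encoder class $\Phi$ and a failure probability $\delta$. We determine the minimax rates of this problem. From the same rollouts, a rule based on testing attains error $O(\sqrt{(L+\sqrt{NL})/n})$ for $n\ge N$, whatever the number $K$ of bins. If the learner keeps only the binary contrastive labels, as the original algorithm does, the optimal error is of order $((N+L)/n)^{1/4}$, so the original bound is false as stated. Its proof does establish a bound on an averaged error, which we improve, from labels alone, to $O(\sqrt{(L+N\min\{K,\sqrt L\})/n})$. We match all three rates by lower bounds up to universal constants, the last one above a polynomial sample size.
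\end{abstract}

\section{Introduction}

Returns are a natural source of supervision for representations in reinforcement learning (RL). \citet{liu} formalized this through $Z^\pi$-irrelevance and introduced Z-learning, which predicts by least squares whether two sampled returns fall into different bins. Their main theorem concerns the difference between the return distributions of two merged state-action pairs, measured against the return distribution of an arbitrary reference pair. It asks for about $(N^3+NL)/\epsilon^2$ samples to reach error $\epsilon$.

In this paper, we find how many samples are needed. Z-learning estimates a table with $N^2$ entries, although only the encoder is wanted, and we show that it is much cheaper to test encoders against one another. Z-learning also reduces each pair of returns to one bit, and we show that this changes the exponent of $n$ when the reference pair is arbitrary. Table~\ref{tab} lists the rates.

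\begin{table}[h]
\centering
\begin{tabular}{llll}
\toprule
Data & Reference pair & Samples for small error $\epsilon$ & Source\\
\midrule
labels & average & $\tilde O\big((N^3+NL)/\epsilon^2\big)$ & proof in \citet{liu}\\
\midrule
returns & worst case & $\Theta\big((L+\sqrt{NL})/\epsilon^2+(N^2L)^{1/3}/\epsilon^{4/3}\big)$ & Theorems~\ref{thm:ret}, \ref{thm:low}\\
labels & average & $\Theta\big((L+N\min\{K,\sqrt L\})/\epsilon^2\big)$ & Theorems~\ref{thm:avg}, \ref{thm:low}\\
labels & worst case & $\Theta\big((N+L)/\epsilon^4\big)$ & Theorems~\ref{thm:max}, \ref{thm:low}\\
\bottomrule
\end{tabular}
\caption{Sample complexity of learning a $Z^\pi$-irrelevance.}
\label{tab}
\end{table}

We make three contributions.
\begin{itemize}
\item Under the same assumptions and from the same rollouts, we replace $N^3\ln n+NL$ in the original guarantee by $L+\sqrt{NL}$, for a stronger error measure.
\item We show that no learner that sees only contrastive labels satisfies the original guarantee, and we give optimal learners from labels for both the worst-case and the averaged error.
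\item We prove lower bounds that match in $n$, $N$, $K$, $|\Phi|$ and $\delta$, with no logarithmic gaps.
\end{itemize}

\section{Related Work}

\subsection{Learning abstractions}

The closest result is Theorem 4.1 of \citet{liu}, whose analysis follows \citet{misra}. We know of no later improvement of it. Their regression lemma can be used more economically: with the triangle inequality, it bounds the averaged error by $O(\sqrt{(N^2\ln n+L)/n})$. A term $N^2$ is also the known cost of estimating a general block model \citep{gao}. Our rate is never worse than this sharper baseline, and it is polynomially better in $N$ when $L\le N^{2-\Omega(1)}$. \citet{jiang} select abstractions by hypothesis tests. \citet{xie} select value functions by a min-max over pairwise comparisons on joint partitions, and our selection rules have the same form.

\subsection{Distribution testing and block models}

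\citet{dgkpp} show that testing closeness of two distributions on $N$ symbols takes $\Theta((\ell+\sqrt{N\ell})/\epsilon^2+(N^2\ell)^{1/3}/\epsilon^{4/3})$ samples, where $\ell=\ln(1/\delta)$. Comparing a constant encoder with one other encoder from two-bin returns is essentially that problem, which explains the shape of our rate for returns. A general comparison is a conditional independence test on an $N\times N\times K$ table, whose cost in total variation grows with all three sizes \citep{cdks}. We show that the error of \citet{liu} can be controlled at the price of a single closeness test. The rates for labels do not follow from these results.

Several of our tools come from this literature. We split heavy cells as in \citet{dk}, and we estimate a null model before testing it as in \citet{adk}. Our lower bounds use the random signs of \citet{paninski}, the heavy and light symbols of \citet{cdvv} and \citet{dk}, and the conditional second moment method used for block models by \citet{banks}. One branch of Theorem~\ref{thm:avg} is the minimum distance method of \citet{yatracos}. Theorem~\ref{thm:max} is motivated by the fact that block models are easier to estimate in cut norm than in $L^2$ \citep{klopp}.

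\section{Preliminary}

Let $\X$ be the finite state-action space of a discounted Markov decision process (MDP), and fix a policy $\pi$. The range of returns is cut into $K\ge2$ equal bins, and $b(R)\in[K]$ is the bin of a return $R$. We write $z(x)=\mathbb{Z}^\pi(x)\in\Delta^K$ for the law of the binned return from $x$. An encoder $\phi:\X\to[N]$ is a \emph{$Z^\pi$-irrelevance} if $z(x)$ is a function of $\phi(x)$.

A learner is given a class $\Phi$ of at least two encoders and must output a member of $\Phi$. As in the analysis of Z-learning, $\Phi$ contains a $Z^\pi$-irrelevance $\phi^*$. Each of $n$ independent rounds draws $x_1,x_2$ independently from an unknown distribution $d$ of full support, and then draws their returns $R_1,R_2$ independently. We distinguish two kinds of data:
\[
\text{\emph{return data}: }(x_1,x_2,b(R_1),b(R_2)),\qquad
\text{\emph{label data}: }(x_1,x_2,y),\quad y=\I[b(R_1)\ne b(R_2)].
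\]
The label has conditional mean $f^*(x_1,x_2)=1-z(x_1)^Tz(x_2)$. The error of \citet{liu} at a reference pair $x'$ is
\[
\err(\phi;x')=\E_{x_1,x_2\sim d}\Big[\I[\phi(x_1)=\phi(x_2)]\,\big|z(x')^T(z(x_1)-z(x_2))\big|\Big].
\]
Put $\err_{\max}(\phi)=\max_{x'}\err(\phi;x')$ and $\err_\avg(\phi)=\E_{x'\sim d}\,\err(\phi;x')$. Since $\|z(x')\|\le1$ in the Euclidean norm,
\[
\err_\avg(\phi)\le\err_{\max}(\phi)\le\err_2(\phi):=\E\big[\I[\phi(x_1)=\phi(x_2)]\,\|z(x_1)-z(x_2)\|\big].
\]
Throughout, $\delta\in(0,1/8]$ and $L=\ln(|\Phi|/\delta)$. The letters $c,C$ denote positive universal constants, and $\lesssim$ hides such a constant. We write $\hat\E$ for a sample mean and $e_i$ for a standard basis vector.

\section{Methodology}

We first examine the guarantee stated for Z-learning. We then introduce Z-testing and bound its error for both kinds of data. Next we give a learner from labels for the worst-case error. The section ends with the lower bounds.

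\subsection{The guarantee for Z-learning}

Theorem 4.1 of \citet{liu} states that, with probability $1-\delta$ and for any $x'$, the output of Z-learning satisfies
\begin{equation}\label{eq:old}
\err(\hat\phi;x')\le\sqrt{\frac{8N}{n}\Big(3+4N^2\ln n+4\ln|\Phi|+4\ln\frac2\delta\Big)}.
\end{equation}
The proof applies, at a fixed $x'$, a regression bound that holds on average over $x'\sim d$. It therefore establishes (\ref{eq:old}) for $\err_\avg$, and the consistency of Z-learning for fixed $d$ is unaffected. The statement for a fixed $x'$ cannot be recovered.

\begin{proposition}\label{prop:false}
Let $|\X|=5$, $N=3$ and $K=2$, and let $\Phi$ consist of all maps $\X\to[3]$. Fix $x'\in\X$. For every $n$ and every learner from label data, there is an instance on which $\err(\hat\phi;x')\ge n^{-1/4}/15$ with probability at least $0.3$.
\end{proposition}

The proof is in Appendix~\ref{app:false}. Near the uniform distribution, a perturbation of size $\varepsilon$ in the return distributions changes the label probabilities only by order $\varepsilon^2$. A rarely sampled reference pair can still register the full size $\varepsilon$.

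\subsection{Z-testing}

If $\phi$ is a $Z^\pi$-irrelevance, no other encoder $\psi$ can predict the residuals that $\phi$ leaves. Z-testing selects the encoder whose residuals are least predictable. To treat both kinds of data together, we write a sample as $(x,\xi,Y)$ and assign it a \emph{cell} $J_\phi=(\phi(x),\bar\phi(\xi))\in[N]\times[N']$, as follows.
\begin{itemize}
\item For return data, $x=x_1$, $Y=e_{b(R_1)}$, $\xi$ and $\bar\phi$ are constant, and $N'=1$.
\item For label data, $(x,\xi,Y)=(x_1,x_2,y)$, $\bar\phi=\phi$ and $N'=N$.
\end{itemize}

\begin{algorithm}[h]
\caption{Z-testing}\label{alg}
\begin{algorithmic}[1]
\STATE Take three disjoint parts of the data, each of size $m=\lfloor n/3\rfloor$. Set $M=NN'$ and $s=\lceil m/(M+L)\rceil$.
\STATE For each $\phi$, let $\hat p_\phi(i)$ be the frequency of $\phi(x)=i$ in part 1.
\STATE For each $\phi$, let $\hat\mu_\phi(j)$ be the mean of $Y$ over the samples of part 2 with $J_\phi=j$ (zero if there are none).
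\FOR{$\phi,\psi\in\Phi$}
\STATE Give each sample of part 3 the residual $U_\phi=\frac12\sqrt{\hat p_\phi(\phi(x))}\;e_{\phi(x)}\otimes(Y-\hat\mu_\phi(J_\phi))$.
\STATE Within each cell of $J_\psi$, pair these samples in order of arrival, leaving out at most one. Cut the pairs of the cell into groups of $s$ pairs, the last group possibly smaller.
\STATE Set $T(\phi,\psi)=\sum_g\langle A_g,B_g\rangle$, where $A_g$ and $B_g$ sum $U_\phi$ over the first and the second members of the pairs in group $g$.
\ENDFOR
\STATE \textbf{return} $\hat\phi\in\arg\min_{\phi}\max_{\psi}T(\phi,\psi)$
\end{algorithmic}
\end{algorithm}

The factor $e_{\phi(x)}$ keeps residuals with different codes orthogonal, and the weight $\sqrt{\hat p_\phi}$ matches the way the error weights the codes. Together they let us test on the cells of $\psi$ alone, without passing to the joint partition of $\phi$ and $\psi$.

\begin{theorem}\label{thm:ret}
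On return data, with probability at least $1-\delta$, Algorithm~\ref{alg} satisfies
\[
\err_{\max}(\hat\phi)\le\err_2(\hat\phi)\lesssim\rho_\ret:=\sqrt{\frac{L+\sqrt{NL}}{n}}+\Big(\frac{N^2L}{n^3}\Big)^{1/4}.
\]
\end{theorem}

For $n\ge N$ the first term dominates. The rollouts of Z-learning thus support a guarantee for all $x'$ that is smaller than (\ref{eq:old}) by a factor of order at least $\sqrt N$, and at least $N^{5/4}$ when $L$ is bounded.

\begin{theorem}\label{thm:avg}
Let $n\ge N^2$. There is a learner from label data such that, with probability at least $1-\delta$,
\[
\err_\avg(\hat\phi)\lesssim\rho_\avg:=\sqrt{\frac{L+N\min\{K,\sqrt L\}}{n}}.
\]
\end{theorem}

The learner is Algorithm~\ref{alg} if $K\ge\sqrt L$, and a minimum distance rule otherwise. The condition on $n$ costs nothing in the comparison with (\ref{eq:old}), which is vacuous for $n\le N^3$. Both theorems are proved in Appendix~\ref{app:test}.

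\subsection{Worst-case error from labels}

For any function $g:\X\to\mathbb R$, the labels give access to the quadratic form
\begin{equation}\label{eq:quad}
\E[g(x_1)g(x_2)(1-y)]=\|\E[g(x)z(x)]\|^2 .
\end{equation}
It vanishes if $g$ is centered within each code of a $Z^\pi$-irrelevance. We test this on a family with only $O(N)$ parameters for each pair of encoders. For $\psi\in\Phi$ and $\alpha,\beta\in\mathbb R^N$, let
\begin{equation}\label{eq:g}
\sigma(x)=\sgn(\alpha_{\psi(x)}-\beta_{\phi(x)}),\qquad g(x)=\sigma(x)-\eta_{\phi(x)},
\end{equation}
where $\eta_i$ is the mean of $\sigma(x_1)$ over the samples with $\phi(x_1)=i$ (zero if there are none). Let $\mathcal G_\phi$ be the finite set of functions $g$ obtained in this way, and choose
\begin{equation}\label{eq:rule}
\hat\phi\in\arg\min_{\phi\in\Phi}\ \max_{g\in\mathcal G_\phi}\hat\E[g(x_1)g(x_2)(1-y)].
\end{equation}

\begin{theorem}\label{thm:max}
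With probability at least $1-\delta$, the rule (\ref{eq:rule}) satisfies
\[
\err_{\max}(\hat\phi)\lesssim\rho_{\max}:=\Big(\frac{N+L}{n}\Big)^{1/4}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:max}.

\subsection{Lower bounds}

\begin{theorem}\label{thm:low}
Let $N\ge3$, $K\ge2$, $H_0\ge2$, $n\ge1$ and $L=\ln(H_0/\delta)$. In each case below, and for every possibly randomized learner, there is an instance with $|\Phi|\le H_0$ on which the stated inequality holds with probability greater than $\delta$.
\begin{enumerate}
\item[(a)] From return data, $\err_{\max}(\hat\phi)\ge c\min\{1,\rho_\ret\}$.
\item[(b)] From label data, $\err_\avg(\hat\phi)\ge c\min\{1,\rho_\avg\}$, provided that $n\ge N\min\{K,\sqrt L\}^4$.
\item[(c)] From label data, $\err_{\max}(\hat\phi)\ge c\min\{1,\rho_{\max}\}$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:low}. Theorems~\ref{thm:ret} and~\ref{thm:max} are thus minimax optimal at every sample size, and Theorem~\ref{thm:avg} is optimal above a polynomial sample size.

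\section{Conclusion}

We have found the minimax rates for selecting a $Z^\pi$-irrelevance from a finite class. Testing removes most of the dependence on the number of codes. Keeping the returns, and not only their comparison, improves the worst-case error from order $n^{-1/4}$ to order $n^{-1/2}$. Our results are statistical: the learners enumerate pairs of encoders, and we make no claim of computational efficiency. The averaged error at sample sizes below the thresholds of Theorems~\ref{thm:avg} and~\ref{thm:low}(b) remains open.

\appendix

\section{The Guarantee for Z-learning}\label{app:false}

\subsection{Realizing return distributions}\label{app:mdp}

Suppose that $\X$ contains a point $\perp$ with $z(\perp)=e_1$. Any such map $z$ arises from an MDP with one action. Make $\perp$ absorbing with reward zero. From any other $x$, pay the reward $(k-1)/(K-1)$ with probability $z(x)_k$ and move to $\perp$. This return lies in the $k$th bin of $[0,1]$, where the first bin includes $0$. All our hard instances have this form, with $d(\perp)=1/(200n)$. The sample then misses $\perp$ with probability at least $0.99$.

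\subsection{Proof of Proposition~\ref{prop:false}}

Let $\X=\{1,2,3,4,\perp\}$ and $x'=\perp$, and give the other four points equal mass. For $v\in\{\pm1\}^4$ and $\varepsilon=(10n)^{-1/4}$, put $z(j)=\frac12(1+\varepsilon v_j,1-\varepsilon v_j)$. The map $z$ takes at most three values, so $\Phi$ contains a $Z^\pi$-irrelevance.

Condition on the sample missing $\perp$. The label of $(i,j)$ has mean $\frac12(1-\varepsilon^2v_iv_j)$. Let $P_0$ be the law of the data with fair coins as labels. The $\chi^2$-divergence of the true law from $P_0$ is $(1+\varepsilon^4)^n-1$, so their total variation distance is at most $\frac12\sqrt{e^{0.1}-1}<0.17$.

Every encoder merges two of the points $1,\dots,4$. Draw $v$ uniformly. Under $P_0$ the output is independent of $v$, so its first merged pair has opposite signs with probability $1/2$. Hence, for some $v$, the learner merges a pair of opposite signs with unconditional probability at least $0.99(0.5-0.17)>0.3$. In that event $\err(\hat\phi;\perp)\ge2(0.995/4)^2\varepsilon\ge n^{-1/4}/15$. \qed

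\section{Proof}

\subsection{Tools}

Call an event \emph{rare} if its probability is at most $e^{-3L}$. A union of $128|\Phi|^2$ rare events has probability at most $\delta$, and each upper bound below excludes fewer than this. Besides the scalar inequalities of Hoeffding, Chernoff and Bernstein \citep[Chapter 2]{versh}, we use three facts.

\begin{enumerate}
\item[(F1)] If $W$ is a sum of $k$ independent centered Euclidean vectors of norm at most $2$, then $\Pr[\|W\|\ge t]\le2e^{-t^2/(8k)}$ \citep[Theorem 3.5]{pinelis}.
\item[(F2)] If $(a_j)$ is multinomial and the functions $G_j$ are nonnegative and nonincreasing, then $\E\prod_jG_j(a_j)\le\prod_j\E G_j(a_j)$ \citep{jp}.
\item[(F3)] Let $g_\vartheta$ be functions bounded by $4$ in absolute value, with $D\ge1$ real parameters $\vartheta$. Suppose that, at each sample point, the condition $g_\vartheta>t$ is a Boolean combination of $O(1)$ polynomial inequalities of degree $O(1)$ in $(\vartheta,t)$. Then $\sup_\vartheta|\hat\E g_\vartheta-\E g_\vartheta|\lesssim\sqrt{(D+L)/n}$ outside a rare event.
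\end{enumerate}
For (F3), the sets $\{g_\vartheta>t\}$ have VC dimension $O(D)$ \citep{gj}. Their expected uniform deviation is therefore $O(\sqrt{D/n})$ \citep[Theorem 8.3.23]{versh}. McDiarmid's inequality and integration over $t\in[-4,4]$ give the claim.

\subsection{Proof of Theorems~\ref{thm:ret} and~\ref{thm:avg}}\label{app:test}

Lemma~\ref{lem:stat} relates the statistic $T$ to the conditional means of the residuals. Lemma~\ref{lem:null} shows that these means are small for $\phi^*$. Lemma~\ref{lem:alt} shows that they control the error of any encoder that is tested against $\phi^*$.

We assume $L\le m$, since otherwise both theorems hold for any output. Then $m\ge3$, and the choice of $s$ gives
\begin{equation}\label{eq:s}
m\le s(M+L),\qquad sL\le2m,\qquad sL\le\sqrt{2Lsm}.
\end{equation}
Cells of probability zero are ignored.

\begin{lemma}\label{lem:stat}
Let $(J_t,U_t)_{t\le m}$ be independent copies of $(J,U)$, where $J$ takes at most $M$ values and $\|U\|\le1$. Put $\theta_j=\E[U\mid J=j]$, and form $T$ as in Lines 6 and 7 of Algorithm~\ref{alg}. Outside four rare events,
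\[
T\lesssim sm\,\E\|\theta_J\|^2+\sqrt{Lsm},\qquad
(\E\|\theta_J\|)^2\lesssim\frac{M+L}{m^2}\Big(\max\{T,0\}+\sqrt{Lsm}\Big).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: concentration given the cells.} Condition on $J_1,\dots,J_m$. Let group $g$ have $k_g\le s$ pairs and cell mean $\theta_g$. Put $\bar A_g=A_g-k_g\theta_g$, $\bar B_g=B_g-k_g\theta_g$ and $S=\sum_gk_g^2\|\theta_g\|^2$. Then
\[
T-S=\sum_gk_g\langle\theta_g,\bar A_g+\bar B_g\rangle+\sum_g\langle\bar A_g,\bar B_g\rangle.
\]
By Hoeffding's inequality, outside a rare event the first sum has absolute value at most
\[
C\Big(L\sum_gk_g^3\|\theta_g\|^2\Big)^{1/2}\le C\sqrt{LsS}\le S/2+C^2sL/2.
\]
The terms of the second sum are independent and centered. By (F1), $\|\bar A_g\|$ and $\|\bar B_g\|$ have sub-Gaussian norm $O(\sqrt{k_g})$, so term $g$ has sub-exponential norm $O(k_g)$. By Bernstein's inequality, the sum is $O((L\sum_gk_g^2)^{1/2}+sL)$ outside a rare event. Since $\sum_gk_g^2\le sm$, (\ref{eq:s}) yields
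\begin{equation}\label{eq:TS}
|T-S|\le S/2+C\sqrt{Lsm}.
\end{equation}

\emph{Step 2: an upper bound on $S$.} We have $S\le s\sum_t\|\theta_{J_t}\|^2$. By Chernoff's bound, this is $O(s(m\E\|\theta_J\|^2+L))$ outside a rare event. This proves the first claim.

\emph{Step 3: a lower bound on $S$.} Let $a_j$ be the count of cell $j$, and put $\lambda_j=\E a_j$ and $u_j=\min\{\lambda_j^2/s,\lambda_j\}$. Let $s\Lambda(a)$ be the sum of the squared group sizes in a cell with $a$ samples, so that $S/s=\sum_j\|\theta_j\|^2\Lambda(a_j)$. The function $\Lambda$ is nondecreasing, and $\Lambda(2)=1/s$. For $a\ge2$ and $k=\lfloor a/2\rfloor\ge a/3$,
\[
\Lambda(a)\ge\tfrac12\min\{k^2/s,k\}\ge\tfrac1{18}\min\{a^2/s,a\}.
\]
We claim that
\begin{equation}\label{eq:mgf}
\E e^{-\Lambda(a_j)}\le e^{-cu_j}.
\end{equation}
For $\lambda_j\le1$, the binomial formula gives $\Pr[a_j=2]\ge\lambda_j^2/(4e)$. By monotonicity, $\Pr[a_j\ge2]\gtrsim\lambda_j^2$ whenever $\lambda_j\le8$. In that range the left side of (\ref{eq:mgf}) is at most $1-\Pr[a_j\ge2](1-e^{-1/s})\le1-c\lambda_j^2/s$, as required.

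For $\lambda_j>8$, put $w=u_j/72$ and $p=\Pr[a_j<\lambda_j/2]\le e^{-\lambda_j/8}\le\min\{1/2,e^{-9w}\}$. The left side of (\ref{eq:mgf}) is at most $p+(1-p)e^{-w}$. This is at most $1-w/4$ if $w\le1$, and at most $e^{-9w}+e^{-w}\le e^{-w/2}$ if $w>1$. So (\ref{eq:mgf}) holds.

Since $\|\theta_j\|\le1$, (F2), Jensen's inequality and (\ref{eq:mgf}) give $\E e^{-S/s}\le\exp(-c\sum_j\|\theta_j\|^2u_j)$. By Markov's inequality, $c\sum_j\|\theta_j\|^2u_j\le S/s+3L$ outside a rare event. Also, $\sum_j\lambda_j^2/u_j=\sum_j\max\{s,\lambda_j\}\le sM+m\le2s(M+L)$. The Cauchy--Schwarz inequality now gives
\[
(m\E\|\theta_J\|)^2=\Big(\sum_j\lambda_j\|\theta_j\|\Big)^2\lesssim(M+L)(S+sL).
\]
With (\ref{eq:TS}) and (\ref{eq:s}), this proves the second claim.
\end{proof}

Let $F(x,\xi)=\E[Y\mid x,\xi]$. For both kinds of data, $x$ and $\xi$ are independent, $\|Y\|\le1$, $\|U_\phi\|\le1$, and $F=\mu(J_{\phi^*})$ for some function $\mu$. Expectations involving $U_\phi$ are over a fresh sample, with parts 1 and 2 held fixed.

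\begin{lemma}\label{lem:null}
Outside a rare event, $\E\|\E[U_{\phi^*}\mid J_\psi]\|^2\lesssim(N'+L)/m$ for all $\psi\in\Phi$.
\end{lemma}

\begin{proof}
Condition on part 1. For a cell $j=(i,i')$ of $\phi^*$, let $a_j$ be its count in part 2, and put
\[
\lambda_j=\E a_j,\qquad w_j=\hat p_{\phi^*}(i),\qquad X_j=\|\hat\mu_{\phi^*}(j)-\mu(j)\|^2\le4.
\]
Note that $w_j\le1$ and $\sum_jw_j\le N'$. By Jensen's inequality, for every $\psi$,
\[
\E\|\E[U_{\phi^*}\mid J_\psi]\|^2\le\E\|\E[U_{\phi^*}\mid x,\xi]\|^2=\frac1{4m}\sum_jw_j\lambda_jX_j.
\]
We have $\lambda_jX_j\le2a_jX_j+4\lambda_j\I[a_j<\lambda_j/2]$. Given the cells of the samples in part 2, the $X_j$ are independent, and integrating (F1) gives $\E e^{a_jX_j/16}\le3$. The conditional expectation of $e^{\lambda_jX_j/32}$ is therefore at most
\[
G_j(a_j):=3\exp\big(\lambda_j\I[a_j<\lambda_j/2]/8\big).
\]
This function is nonincreasing, and $\E G_j(a_j)\le6$ by Chernoff's bound. Using Jensen's inequality, then (F2), then Jensen's inequality again,
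\[
\E\exp\Big(\frac1{32}\sum_jw_j\lambda_jX_j\Big)\le\E\prod_jG_j(a_j)^{w_j}\le6^{N'}.
\]
Markov's inequality finishes the proof.
\end{proof}

With $\tilde x$ an independent copy of $x$, define
\[
\mathcal E(\phi)=\E\big[\I[\phi(x)=\phi(\tilde x)]\,\|F(x,\xi)-F(\tilde x,\xi)\|\big].
\]
This equals $\err_2(\phi)$ for return data and $\err_\avg(\phi)$ for label data.

\begin{lemma}\label{lem:alt}
Let $p_\phi$ be the law of $\phi(x)$. Then $\mathcal E(\phi)\le4\E\|\E[U_\phi\mid J_{\phi^*}]\|+4\|\hat p_\phi-p_\phi\|$.
\end{lemma}

\begin{proof}
Put $G(i,\xi)=\E[\hat\mu_\phi(i,\bar\phi(\xi))\mid\bar\phi^*(\xi)]$. Since $x$ and $\xi$ are independent, the $i$th block of $2\E[U_\phi\mid J_{\phi^*}]$ is
\[
\sqrt{\hat p_\phi(i)}\;\Pr[\phi(x)=i\mid J_{\phi^*}]\;\big(F(x,\xi)-G(i,\xi)\big).
\]
Multiply the norm of this block by $\sqrt{\hat p_\phi(i)}$, sum over $i$ and take expectations. As $\sum_i\hat p_\phi(i)=1$, the Cauchy--Schwarz inequality gives
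\[
\E\big[\hat p_\phi(\phi(x))\,\|F(x,\xi)-G(\phi(x),\xi)\|\big]\le2\E\|\E[U_\phi\mid J_{\phi^*}]\|.
\]
The triangle inequality through $G(\phi(x),\xi)$ gives $\mathcal E(\phi)\le2\E[p_\phi(\phi(x))\|F(x,\xi)-G(\phi(x),\xi)\|]$. The claim follows because $\|F-G\|\le2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ret}]
We first treat both kinds of data. Conditionally on parts 1 and 2, apply Lemma~\ref{lem:stat} to $(J_\psi,U_\phi)$ for every pair $\phi,\psi$. By (F1), $\|\hat p_\phi-p_\phi\|\lesssim\sqrt{L/m}$ for all $\phi$, outside $|\Phi|$ rare events. The definition of $\hat\phi$, the first claim of Lemma~\ref{lem:stat}, Lemma~\ref{lem:null} and (\ref{eq:s}) give
\[
T(\hat\phi,\phi^*)\le\max_\psi T(\phi^*,\psi)\lesssim sN'+\sqrt{Lsm}.
\]
Now use the second claim of Lemma~\ref{lem:stat} and Lemma~\ref{lem:alt}. With $s\le1+m/(M+L)$ and $L\le m$, we obtain
\begin{equation}\label{eq:master}
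\mathcal E(\hat\phi)^2\lesssim\frac{M+L}{m^2}\big(sN'+\sqrt{Lsm}\big)+\frac Lm
\lesssim\frac{N'+L+\sqrt{ML}}{n}+\frac{N'M}{n^2}+\frac{M\sqrt L}{n^{3/2}}.
\end{equation}
For return data, $N'=1$ and $M=N$, and the right side is $O(\rho_\ret^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:avg}]
For label data, $N'=N$ and $M=N^2\le n$, so (\ref{eq:master}) is $O((L+N\sqrt L)/n)$. This settles the case $K\ge\sqrt L$.

For $K<\sqrt L$, let $\mathcal F$ consist of the functions $f(x_1,x_2)=1-\zeta_{\phi(x_1)}^T\zeta_{\phi(x_2)}$ with $\phi\in\Phi$ and $\zeta_1,\dots,\zeta_N\in\Delta^K$. It contains $f^*$. Define
\[
\score(f)=\sup_{f'\in\mathcal F}\hat\E[\sgn(f-f')(f-y)].
\]
Choose $\hat f$ with score within $1/n$ of the infimum, and output its encoder $\hat\phi$. For each pair of encoders, (F3) applies to $\sgn(f-f')(f-y)$ with $D=2NK$. So, outside $|\Phi|^2$ rare events, all these sample means lie within $\Delta\lesssim\sqrt{(NK+L)/n}$ of their expectations. In particular $\score(f^*)\le\Delta$, and
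\[
\E|\hat f-f^*|=\E[\sgn(\hat f-f^*)(\hat f-y)]\le\score(\hat f)+\Delta\le2\Delta+1/n.
\]
If $\hat\phi(x_1)=\hat\phi(x_2)$, then $\hat f(x_1,\cdot)=\hat f(x_2,\cdot)$. The triangle inequality therefore gives $\err_\avg(\hat\phi)\le2\E|\hat f-f^*|$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:max}}\label{app:max}

Fix $\phi,\psi$, and for the moment let $\eta\in[-1,1]^N$ in (\ref{eq:g}) be a free parameter. Apply (F3), with $D\le4N$, to the functions $g(x_1)g(x_2)(1-y)$ and to the functions $g(x_1)\tau_{\phi(x_1)}$ with $\tau\in[-1,1]^N$. Outside $2|\Phi|^2$ rare events, all deviations are at most $\Delta=C\sqrt{(N+L)/n}$. We may assume $\Delta\le1$.

For $g\in\mathcal G_\phi$, the choice of $\eta$ makes $\hat\E[g(x_1)\tau_{\phi(x_1)}]=0$ for every $\tau$. Hence
\begin{equation}\label{eq:center}
\sum_i\big|\E[g(x)\I[\phi(x)=i]]\big|\le\Delta .
\end{equation}
Since $z$ is constant on each code of $\phi^*$, this gives $\|\E[gz]\|\le\Delta$ for $g\in\mathcal G_{\phi^*}$. By (\ref{eq:quad}), the objective in (\ref{eq:rule}) is at most $\Delta^2+\Delta$ at $\phi^*$, and hence also at $\hat\phi$. By (\ref{eq:quad}) again, $\|\E[gz]\|^2\le3\Delta$ for every $g\in\mathcal G_{\hat\phi}$.

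Fix any $x'$. Let $\nu_i=\E[z(x)\mid\hat\phi(x)=i]$ and $r(x)=z(x')^T(z(x)-\nu_{\hat\phi(x)})$. The function $\sigma=\sgn r$ has the form (\ref{eq:g}) with $\phi=\hat\phi$ and $\psi=\phi^*$. Let $g\in\mathcal G_{\hat\phi}$ be its centered version. Since $r$ has mean zero on each code of $\hat\phi$, (\ref{eq:center}) gives
\[
\E|r|=\E[\sigma r]=\E[gr]\le\|\E[gz]\|+\Delta\le3\sqrt\Delta.
\]
Finally, $\err(\hat\phi;x')\le2\E|r|$ by the triangle inequality. \qed

\subsection{Proof of Theorem~\ref{thm:low}}\label{app:low}

We reduce learning to identifying which of $H$ independent coordinates determines the return distribution. We then give one family of instances for each term of the rates.

\paragraph{The reduction.}
Put $q=N-2$ and $H=\max\{H_0,\lfloor1/(8\delta)\rfloor\}$, so that $\ln H\le L\le6\ln H$. Let $\X=\{0,\dots,q\}^H\cup\{\perp\}$, with $\perp$ as in Appendix~\ref{app:mdp}. The encoder $\phi_h$ outputs the $h$th coordinate and gives $\perp$ its own code, so it uses $N$ codes. Given $x\ne\perp$, the coordinates are independent with laws $d_1,\dots,d_H$. Under \emph{hypothesis $h$}, $z(x)=z_{\phi_h(x)}$ for $x\neq\perp$, where $z_0,\dots,z_q$ are random vectors specified below. Thus $\phi_h$ is a $Z^\pi$-irrelevance.

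Suppose that every coordinate law gives mass at least $1/12$ to the value $0$, and let $h'\ne h$. Restricting the error to the event $\phi_{h'}(x_1)=\phi_{h'}(x_2)=\phi_h(x_2)=0$ gives
\begin{equation}\label{eq:wrong}
\err(\phi_{h'};\perp)\gtrsim\E_{i\sim d_h}|e_1^T(z_i-z_0)|,\qquad
\err_\avg(\phi_{h'})\gtrsim\E_{i,j\sim d_h}|z_j^T(z_i-z_0)|.
\end{equation}

Let $P_h$ be the law of the data under hypothesis $h$, averaged over the random instance and conditioned on missing $\perp$. To prove a lower bound $\epsilon$, it suffices to check two conditions.
\begin{enumerate}
\item[(i)] With probability at least $0.99$ over the instance, every $\phi_{h'}$ with $h'\ne h$ has error at least $\epsilon$.
\item[(ii)] For some law $P_0$ and $\Gamma_0=\frac54H^{1/10}$, we have $P_h(E)\le\sqrt{\Gamma_0P_0(E)}+0.01$ for all $h$ and all events $E$.
\end{enumerate}
Here we include the learner's random seed in the data. By (ii) and concavity, any rule identifies a uniformly random $h$ with probability at most $\sqrt{\Gamma_0/H}+0.02<0.84$, where the extra $0.01$ accounts for $\perp$.

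Now suppose that a learner has error below $\epsilon$ with probability at least $1-\delta$ on all instances with $|\Phi|\le H_0$. If $H=H_0$, run it on $\{\phi_1,\dots,\phi_H\}$. Otherwise $H\delta\le1/8$, and we run it on every two-element subclass and output the index that wins all its comparisons, if there is one. By (i) and a union bound, either rule finds $h$ with probability at least $0.99\cdot\frac78>0.86$. This is a contradiction.

By the Cauchy--Schwarz inequality, (ii) holds whenever $\Gamma:=\E_{P_0}(dP_h/dP_0)^2\le\Gamma_0$. In all families but the last, each $d_h$ gives mass $1/2$ to $0$ and mass $1/(2q)$ to each other value, and $P_0$ is obtained by replacing every $z_j$ by $z_0$.

\paragraph{Return data: the first term of (a).}
Let $v_0=0$, let $v_1,\dots,v_q$ be independent uniform signs, and put
\begin{equation}\label{eq:two}
z_j=\tfrac12(1+\varepsilon v_j)e_1+\tfrac12(1-\varepsilon v_j)e_2.
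\end{equation}
By (\ref{eq:wrong}), every wrong encoder has $\err_{\max}\gtrsim\varepsilon$ and $\err_\avg\gtrsim\varepsilon^2$. With $v'$ an independent copy of $v$,
\[
\Gamma=\E\Big(1+\frac{\varepsilon^2\langle v,v'\rangle}{2q}\Big)^{2n}\le\cosh(n\varepsilon^2/q)^q\le\exp\min\Big\{n\varepsilon^2,\frac{n^2\varepsilon^4}{2q}\Big\}.
\]
Thus $\Gamma\le\Gamma_0$ for $\varepsilon^2=c\min\{1,\max\{L,\sqrt{qL}\}/n\}$, which gives the first term of $\rho_\ret$.

\paragraph{Label data: a second moment bound.}
Let $r=1$ or $1\le r\le q/2$. Let $V$ be a $q\times r$ sign matrix with rows $v_1,\dots,v_q$, and put $v_0=0$. Call $V$ \emph{regular} if
\[
\|V\|_{\mathrm{op}}^2\le C_1q\qquad\text{and}\qquad\sum_{i,j}|\langle v_i,v_j\rangle|\ge c_1q^2\sqrt r,
\]
where $c_1\le1\le C_1$ are universal constants. For $r=1$, every $V$ is regular.

For $r\le q/2$, the constants can be chosen so that a uniform $V$ is regular with probability at least $4/5$. The first condition holds with probability at least $0.9$, since $\E\|V\|_{\mathrm{op}}\lesssim\sqrt q+\sqrt r$ \citep[Theorem 4.4.5]{versh}. For the second,
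\[
\sum_{i\ne j}\langle v_i,v_j\rangle^2=\|V^TV\|_F^2-qr^2\ge q^2r/2.
\]
By Markov's inequality, $\sum_{i\ne j}\langle v_i,v_j\rangle^4\le30q^2r^2$ with probability at least $0.9$. H\"older's inequality, in the form $\sum|a|\ge(\sum a^2)^{3/2}(\sum a^4)^{-1/2}$, then gives the second condition.

Draw $V$ uniformly among regular matrices, and suppose that
\begin{equation}\label{eq:kernel}
z_i^Tz_j=\kappa+\tau\langle v_i,v_j\rangle\quad(0\le i,j\le q),\qquad\kappa\in[1/4,1/2].
\end{equation}
Let $V'$ be an independent copy of $V$, and put $t=2n\tau^2/q$. For label data,
\begin{equation}\label{eq:gamma}
\Gamma=\E\Big(1+\frac{\tau^2\|V^TV'\|_F^2}{4q^2\kappa(1-\kappa)}\Big)^n\le\E\exp\big(t\|V^TV'\|_F^2/q\big).
\end{equation}
At the cost of a factor $5/4$, we may take the entries of $V'$ to be independent uniform signs. Fix a regular $V$. Let $w$ be a column of $V'$ and let $G$ be a standard Gaussian vector in $\mathbb R^r$. If $t\le1/(4C_1)$, then
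\[
\E e^{t\|V^Tw\|^2/q}=\E e^{\sqrt{2t/q}\,w^TVG}\le\E e^{t\|VG\|^2/q}=\det(I-2tV^TV/q)^{-1/2}\le e^{2tr}.
\]
The $r$ columns are independent, so $\Gamma\le\frac54e^{2tr^2}$. Consequently,
\begin{equation}\label{eq:ok}
\Gamma\le\Gamma_0\qquad\text{whenever }r^2\le L\text{ and }\tau^2\le cq/n.
\end{equation}

\paragraph{Label data: parts (c) and (b).}
The family (\ref{eq:two}) satisfies (\ref{eq:kernel}) with $r=1$, $\kappa=1/2$ and $\tau=\varepsilon^2/2$. In this case (\ref{eq:gamma}) also gives $\Gamma\le e^{2n\tau^2}$. Together with (\ref{eq:ok}), this allows $\varepsilon^4=c\min\{1,\max\{q,L\}/n\}$. This proves (c), and it gives the lower bound $c\min\{1,\sqrt{(N+L)/n}\}$ for $\err_\avg$.

Next let $r=\lfloor\min\{(K-1)/2,\sqrt L,q/2\}\rfloor$. If $r\ge1$, put
\[
z_j=\Big(\frac12,\ \frac{1+\varepsilon v_{j1}}{4r},\frac{1-\varepsilon v_{j1}}{4r},\ \dots,\ \frac{1+\varepsilon v_{jr}}{4r},\frac{1-\varepsilon v_{jr}}{4r},\ 0,\dots,0\Big).
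\]
Then (\ref{eq:kernel}) holds with $\kappa=\frac14+\frac1{8r}$ and $\tau=\varepsilon^2/(8r^2)$. The assumption in (b) gives $n\ge qr^4$, so we can take $\tau=c\sqrt{q/n}$ with $\varepsilon\le1$. By (\ref{eq:ok}), (\ref{eq:wrong}) and regularity, we obtain a lower bound of order $\tau\sqrt r$, that is, of order $\sqrt{qr/n}$, for $\err_\avg$.

The two bounds prove (b), because $L+N\min\{K,\sqrt L\}\lesssim L+N+qr$. Indeed, $r+1\gtrsim\min\{K,\sqrt L,N\}$, and $N\le\sqrt L$ implies $N\sqrt L\le L$.

\paragraph{Return data: the second term of (a).}
We may assume $q>100n$ and $L<n$, since otherwise the first term already gives (a). The coordinate laws are now random. Independently for every coordinate and every $j\in[q]$, declare $j$ \emph{heavy} with probability $n/q$ and \emph{light} otherwise. Give weight $1/n$ to each heavy value, weight $\varepsilon/q$ to each light value and weight $1$ to the value $0$, where $\varepsilon\le1$. Normalize the weights to obtain the law of the coordinate.

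Under hypothesis $h$, each light value $j$ of coordinate $h$ has $z_j=e_1$ or $z_j=e_2$, by an independent fair coin. All other values have $z_j=(e_1+e_2)/2$. Under $P_0$, the coordinate laws are drawn in the same way and every $z_j$ equals $(e_1+e_2)/2$.

By Chernoff's bound, every coordinate has at most $10n$ heavy values, except with probability $He^{-8n}\le e^{-7n}<0.01$. In that case the total weight of each coordinate is at most $12$, and its light values have mass at least $0.9\varepsilon/12$. By (\ref{eq:wrong}), condition (i) holds for $\err_{\max}$ with $\epsilon\gtrsim\varepsilon$.

For (ii), consider an auxiliary experiment on coordinate $h$. For each value $j$, of weight $w_j$, observe $\mathrm{Poisson}(20nw_j)$ independent bins drawn from $z_j$. Let $Q_1$ and $Q_0$ be its laws under hypothesis $h$ and under the null model, averaged over the instance. Both are products over $j$, and they agree at $j=0$.

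Fix $j\ge1$ and put $\lambda=20n\varepsilon/q\le1$. The count $a$ has the same law $p(a)$ under $Q_1$ and $Q_0$. Let $\omega_a$ be the probability that $j$ is light, given the count. Under $Q_0$ the bins are fair coins. Under $Q_1$ they are copies of a single fair coin with probability $\omega_a$, and independent fair coins otherwise. The $\chi^2$-divergence at $j$ is therefore
\[
\sum_{a\ge2}p(a)\,\omega_a^2\,(2^{a-1}-1)\le\sum_{a\ge2}\frac{2^a(\lambda^a/a!)^2}{(n/q)\,e^{-20}\,20^a/a!}\lesssim\frac{q\lambda^4}{n}.
\]
Hence $\E_{Q_0}(dQ_1/dQ_0)^2\le\exp(Cn^3\varepsilon^4/q^2)$. This is at most $\Gamma_0$ for $\varepsilon=c\min\{1,(q^2L/n^3)^{1/4}\}$.

To produce return data from this experiment, shuffle the observations, keep the first $2n$, and attach the other coordinates, generated independently from their own random laws. Call this a success if there are at least $2n$ observations. Given the instance, the total count is Poisson with mean at least $20n$, so success has probability at least $0.99$. Given the instance and success, the output has exactly the law of a sample that misses $\perp$. For every event $E$, it follows that
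\[
P_h(E)\le Q_1(\text{success},E)+0.01\le\sqrt{\Gamma_0\,Q_0(\text{success},E)}+0.01\le\sqrt{\Gamma_0P_0(E)}+0.01.
\]
This is (ii), and the proof of (a) is complete. \qed

\end{document}
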